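\pdfoutput=1
\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usetikzlibrary{arrows,automata}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VE}{V_{\mathrm{E}}}
\newcommand{\VA}{V_{\mathrm{A}}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\memof}{\operatorname{mem}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

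\title{A Tight Bound of Four on Adam's Memory in Acyclic Generalized Reachability Games with Target Sets of Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam wins a play of a generalized reachability game if it misses one of $k$ given target sets.
For target sets with at most two vertices, Neider recently found an acyclic game in which Adam needs three memory states, and he left open whether the memory required on acyclic arenas grows with~$k$.
We prove that it does not: whenever Adam wins an acyclic game with target sets of size at most two, he wins with four memory states.
The bound extends to arenas with cycles, provided that no cycle passes through a target vertex.
We also give an acyclic game with five target sets of size two in which four states are necessary.
For both classes of games, the worst-case memory is therefore exactly four for every $k \geq 5$.
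\end{abstract}

\section{Introduction}

A \emph{generalized reachability game} is played by Eve and Adam on a finite directed graph with target sets $F_1, \dots, F_k$.
Eve wants the play to meet all of these sets, and Adam wants it to miss one.
Fijalkow and Horn~\cite{FH} proved that Adam never needs more than $\binom{k}{\lfloor k/2\rfloor}$ memory states, and that this is tight when the target sets may be large.
For target sets with at most two vertices, they asked whether four states are always enough.
The question is repeated by Bose et al.~\cite{Bose}.
For acyclic arenas, Fijalkow conjectured a bound of two (see~\cite{Neider}).

Neider~\cite{Neider} disproved both bounds.
He constructed cyclic games that require five and six states, and an acyclic game that requires three.
On acyclic arenas, this left a gap between three and $\binom{k}{\lfloor k/2\rfloor}$.
Among his open questions is whether the memory grows with $k$ on these arenas.

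\paragraph{Contributions.}
We close this gap for every $k \geq 5$.
First, Section~\ref{sec:lower} raises the lower bound from three to four.
The acyclic game that does so has five target sets of size two, as many as Neider's game.

Second, Section~\ref{sec:upper} proves our main result, the matching upper bound.
If the target sets have size at most two and no target vertex lies on a cycle (other than the loop at a sink), then Adam needs at most four memory states, whatever the value of~$k$.
Thus the bound proposed by Fijalkow and Horn holds, and is tight, as long as the cycles avoid the target vertices.
Section~\ref{sec:exact} combines the two bounds and shows that neither assumption can be dropped.

\paragraph{How the results were obtained.}
The lower bound joins two copies of the one-bit gadget of~\cite[Example~2.7]{Neider}.
As in Neider's three-state game, a fifth target set makes Eve pass one of two vertices of Adam.

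For the upper bound, we fix Adam's moves in topological order.
A majority argument shows that Eve's options at each stage are described by constraints on pairs of vertices, and an uncrossing argument shows that one choice of moves preserves many of these constraints at once.
This gives positional strategies in a special case.
Two applications of the special case give strategies with two states in a larger class of games, and two of those strategies give the theorem.
No step relies on a computer search.

\paragraph{Related work.}
The memory needed for safety objectives on unrestricted arenas is characterized in~\cite{CFH}.
Several of our tools have classical counterparts.
Fijalkow and Horn~\cite[Theorem~5]{FH} reduce one-player games with target sets of size two to 2-SAT, and our selections generalize their encoding.
That relations closed under majority are determined by pairs of coordinates goes back to Baker and Pixley~\cite{BP}.
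Chen~\cite{Chen} combines winning strategies by majority for quantified constraints, and Lemma~\ref{lem:majority} is an analogue for games on graphs.
The propagation in Lemma~\ref{lem:propagation} follows the 2-SAT algorithm of Even, Itai and Shamir~\cite{EIS}.
Induction on the choices of a player is a standard way to obtain positional strategies~\cite{GZ}.

\section{Preliminaries}

We use the terminology and the memory model of~\cite{Neider}.

\subsection{Arenas, Games and Strategies}

An \emph{arena} $\arena = (V, \VE, \VA, E)$ is a finite directed graph $(V,E)$ without dead ends, whose vertices are divided into Eve's vertices $\VE$ and Adam's vertices $\VA$.
A \emph{path} is a finite walk in this graph, possibly of length zero, and a \emph{play} is an infinite one.
If the path $\pi$ ends where $\rho$ begins, then $\pi\rho$ is their concatenation at that vertex.
A \emph{choice vertex} is a vertex of Adam with more than one successor.
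A \emph{sink} is a vertex whose only successor is itself.
The arena is \emph{acyclic} if it has no cycles apart from the loops at sinks.

\begin{definition}[Generalized reachability game]
A \emph{generalized reachability game} $\game = (\arena, s, F_1, \dots, F_k)$ is given by an arena, an initial vertex $s$ and \emph{target sets} $F_i \subseteq V$.
A play from $s$ is won by Eve if it visits each $F_i$, and by Adam if it does not.
The elements of $F_1 \cup \dots \cup F_k$ are the \emph{target vertices}.
The game is \emph{target-acyclic} if every target vertex that lies on a cycle is a sink.
\end{definition}

Every game on an acyclic arena is target-acyclic.
We also call the index $i$ a \emph{color} and say that a visit to $F_i$ is a visit to color $i$.

A \emph{strategy} of a player assigns a successor of the last vertex to each path that ends in a vertex of this player.
A path or play is \emph{consistent} with the strategy if it follows these assignments.
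The strategy is \emph{winning} if the player wins all consistent plays from $s$.
Exactly one of the players has a winning strategy~\cite{FH}, and this player \emph{wins the game}.

\subsection{Memory}

\begin{definition}[Strategy with memory]
A \emph{strategy of Adam with $m$ memory states} consists of a set $M$ of size $m$, an initial state $q_0 \in M$, an update function $\mu \colon M \times E \to M$ and a next-move function $\nu \colon \VA \times M \to V$, where $\nu(u,q)$ is a successor of $u$.
Let $\mu^*(\pi)$ be the state obtained from $q_0$ by applying $\mu$ along the edges of a path $\pi$.
If $\pi$ ends in $u \in \VA$, the strategy moves to $\nu(u, \mu^*(\pi))$.
\end{definition}

For a game $\game$ won by Adam, $\memof(\game)$ is the smallest number of memory states of a winning strategy.
A strategy with one state is \emph{positional}.
The memory \emph{reads only vertices} if $\mu(q,(u,v))$ does not depend on $u$.
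Our lower bound holds for arbitrary update functions, while our upper bound uses a memory that reads only vertices.

\section{Four Memory States on an Acyclic Arena}
\label{sec:lower}

In the game of this section, Eve first chooses two independent bits and then decides which of them Adam has to repeat.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.2cm, y=1cm, >=stealth, semithick, initial text=,
  every state/.style={minimum size=6.5mm, inner sep=1pt, font=\small}]
  \node[state, initial]        (s)  at (0,0)      {$s$};
  \node[state, fill=orange!45] (a1) at (1,0.9)    {$a_1$};
  \node[state, fill=cyan!40]   (a2) at (1,-0.9)   {$a_2$};
  \node[state, fill=green!45]  (a3) at (2.2,0.9)  {$a_3$};
  \node[state, fill=violet!35] (a4) at (2.2,-0.9) {$a_4$};
  \node[state]                 (x)  at (3.2,0)    {$x$};
  \node[state, fill=red!30]    (a5) at (4.2,0)    {$a_5$};
  \node[state, rectangle]      (c1) at (5.2,0)    {$c_1$};
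  \node[state, fill=orange!45] (b1) at (6.1,0.9)  {$b_1$};
  \node[state, fill=cyan!40]   (b2) at (6.1,-0.9) {$b_2$};
  \node[state]                 (y)  at (7,0)      {$y$};
  \node[state, fill=red!30]    (b5) at (8,0)      {$b_5$};
  \node[state, rectangle]      (c2) at (9,0)      {$c_2$};
  \node[state, fill=green!45]  (b3) at (9.9,0.9)  {$b_3$};
  \node[state, fill=violet!35] (b4) at (9.9,-0.9) {$b_4$};
  \node[state]                 (t)  at (10.8,0)   {$\bot$};
  \path[->]
    (s) edge (a1) (s) edge (a2)
    (a1) edge (a3) (a1) edge (a4) (a2) edge (a3) (a2) edge (a4)
    (a3) edge (x) (a4) edge (x)
    (x) edge (a5) (x) edge[bend left=20] (b1) (x) edge[bend right=20] (b2)
    (a5) edge (c1) (c1) edge (b1) (c1) edge (b2)
    (b1) edge (y) (b2) edge (y)
    (y) edge (b5) (y) edge[bend left=20] (b3) (y) edge[bend right=20] (b4)
    (b5) edge (c2) (c2) edge (b3) (c2) edge (b4)
    (b3) edge (t) (b4) edge (t) (t) edge[loop right] (t);
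\end{tikzpicture}
\caption{The game $\game_4$. Squares are vertices of Adam, and $F_j = \set{a_j,b_j}$.}
\label{fig:g4}
\end{figure}

\begin{example}[Adam needs four memory states; $k=5$, acyclic]
The game $\game_4$ of Figure~\ref{fig:g4} starts in $s$ and has the target sets $F_j = \set{a_j,b_j}$ for $1 \leq j \leq 5$.
Adam's vertices are $c_1$ and $c_2$.
In the following list, each vertex left of an arrow has an edge to each vertex right of it:
\begin{gather*}
s \to a_1,a_2; \qquad a_1,a_2 \to a_3,a_4; \qquad a_3,a_4 \to x;\\
x \to a_5,b_1,b_2; \qquad a_5 \to c_1; \qquad c_1 \to b_1,b_2; \qquad b_1,b_2 \to y;\\
y \to b_5,b_3,b_4; \qquad b_5 \to c_2; \qquad c_2 \to b_3,b_4; \qquad b_3,b_4,\bot \to \bot.
\end{gather*}
\end{example}

There are four paths from $s$ to $x$, namely $\pi_{ij} = s\,a_i\,a_j\,x$ with $i \in \set{1,2}$ and $j \in \set{3,4}$.
After $\pi_{ij}$, the colors $3-i$, $7-j$ and $5$ are missing.

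\begin{theorem}
\label{thm:lower}
Adam wins $\game_4$, and $\memof(\game_4) = 4$.
\end{theorem}

\begin{proof}
\textit{Four states suffice.}
Adam stores the pair $(i,j)$ and moves from $c_1$ to $b_i$ and from $c_2$ to $b_j$.
A play that passes neither $c_1$ nor $c_2$ misses color $5$.
Every play visits exactly one vertex from each of $\set{a_1,a_2}$, $\set{a_3,a_4}$, $\set{b_1,b_2}$ and $\set{b_3,b_4}$.
So a consistent play through $c_1$ misses color $3-i$, and a consistent play through $c_2$ misses color $7-j$.

\step{Three states do not suffice.}
Let $\rho = x\,a_5\,c_1$ and $\rho_i = x\,b_{3-i}\,y\,b_5\,c_2$.
Adam makes no move along $\pi_{ij}\rho$ or $\pi_{ij}\rho_i$, so these paths are consistent with all his strategies.
At their ends, a winning strategy has only one possible move:
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
path & colors missing & losing move & required move \\
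\midrule
$\pi_{ij}\rho$ & $3-i$, $7-j$ & $b_{3-i}$, then Eve plays $y\,b_{7-j}$ & $b_i$ \\
$\pi_{ij}\rho_i$ & $7-j$ & $b_{7-j}$ & $b_j$ \\
\bottomrule
\end{tabular}
\end{center}
Suppose that $\mu^*(\pi_{ij}) = \mu^*(\pi_{i'j'})$ for a winning strategy.
It then makes the same move after $\pi_{ij}\rho$ and $\pi_{i'j'}\rho$, so $i = i'$.
It also makes the same move after $\pi_{ij}\rho_i$ and $\pi_{ij'}\rho_i$, so $j = j'$.
Hence the four paths lead to four different states.
\end{proof}

\section{Four Memory States Suffice}
\label{sec:upper}

This section proves our main result.

\begin{theorem}
\label{thm:upper}
Let $\game$ be a target-acyclic game whose target sets have size at most two.
If Adam wins $\game$, then he wins with four memory states, and with a memory that reads only vertices.
\end{theorem}

Section~\ref{sec:compatible} reduces questions about sets of vertices to questions about pairs.
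Section~\ref{sec:fixing} uses this to fix Adam's earliest choices.
Section~\ref{sec:strategies} repeats that step to construct the strategies.

\subsection{Families and Compatible Vertices}
\label{sec:compatible}

Let $\arena$ be any arena.
Until the proof of Theorem~\ref{thm:upper}, there is no initial vertex, and plays may start anywhere.
Call a vertex \emph{simple} if it lies on no cycle and is not a choice vertex.
Fix a linear order $<$ on $V$ in which each strongly connected component is an interval and all edges between different components go upwards.
If $x$ is simple, then every successor of a vertex $v \geq x$ is larger than $x$.

\begin{definition}[Family]
A \emph{family} is a set $\cR$ whose members are sets of one or two simple vertices.
A play \emph{satisfies} $\cR$ if it visits every member.
We write $W(\cR)$ for the set of vertices from which Eve can force the play to satisfy $\cR$, and we call $\cR$ \emph{winnable} if $W(\cR) \neq \emptyset$.
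A strategy of Adam \emph{blocks} $\cR$ if no play consistent with it, from any vertex, satisfies $\cR$.
\end{definition}

For a set $X$ of simple vertices, let $\cR + X = \cR \cup \set{\set{x} \mid x \in X}$.
This family additionally requires a visit to \emph{every} vertex of $X$.
We abbreviate $\cR + \set{x}$ to $\cR + x$.

Note that $W(\emptyset) = V$.
Since Eve may start a winning strategy after the first move, we also have the following \emph{trap property}.
A vertex of Eve outside $W(\cR)$ has all its successors outside $W(\cR)$, and a vertex of Adam outside $W(\cR)$ has at least one successor outside $W(\cR)$.

\begin{lemma}[Majority]
\label{lem:majority}
Let $\cH$ be a family, let $X_1,X_2,X_3$ be sets of simple vertices, and let $X$ consist of the vertices that lie in at least two of them.
If $v_i \in W(\cH + X_i)$ for $i = 1,2,3$, then $v_i \in W(\cH + X)$ for at least two indices $i$.
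\end{lemma}

\begin{proof}
Suppose not.
We construct three plays by moving three tokens.
Token $i$ starts on $v_i$, and Eve moves it by a strategy that forces $\cH + X_i$.
We choose Adam's moves.
We also maintain a family $\cR$, initially $\cH + X$, with the invariant that \emph{at least two tokens stand outside $W(\cR)$}.
Whenever a token outside $W(\cR)$ moves, we keep it outside by the trap property.

There is one round for each simple vertex $x$, in increasing order.
It has two phases.
\begin{enumerate}
\item Move each token until it stands on a vertex $\geq x$.
If this never happens for some token, its play is complete.
We then retire the token, and regard it from now on as standing where it began the round.
\item If at least two tokens stand on $x$, delete from $\cR$ all members that contain $x$.
\end{enumerate}
The first phase preserves the invariant.
If two tokens stand on $x$ in the second phase, then one of them is outside $W(\cR)$, so $x \notin W(\cR)$.
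This remains true after the deletion, because a play from $x$ visits the deleted members anyway.
The two tokens on $x$ then witness the invariant.

After the last round, complete the plays with arbitrary moves of Adam.
By the invariant, $W(\cR) \neq V$, so some member $F$ of $\cH + X$ was never deleted.

Some vertex $x \in F$ is visited by two of the plays.
Indeed, if $F \in \cH$, then all three plays visit $F$, and $|F| \leq 2$.
Otherwise $F = \set{x}$ for a vertex $x$ in two of the sets $X_i$.
No token leaves $x$ before the end of round $x$, and no token reaches $x$ after this round.
So two tokens stood on $x$ in the second phase of round $x$, and $F$ was deleted.
This is a contradiction.
\end{proof}

\begin{definition}[Compatibility]
Fix a family $\cH$, and write $W_a = W(\cH + a)$ for simple vertices $a$.
Two simple vertices $a$ and $b$, not necessarily distinct, are \emph{compatible}, written $a \sim b$, if $\cH + \set{a,b}$ is winnable.
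A set $X$ is \emph{compatible} if $a \sim b$ for all $a,b \in X$.
\end{definition}

\begin{lemma}[Pairs]
\label{lem:pairs}
Let $\cH$ be a family.
\begin{enumerate}[label=(\alph*)]
\item For a nonempty set $X$ of simple vertices, $\cH + X$ is winnable if and only if $X$ is compatible.
\item If $a \sim b$, then $W_a \subseteq W_b$ or $W_b \subseteq W_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\cH + X$ is winnable, then $X$ is clearly compatible.
We prove the converse by induction on $|X|$.
For $|X| \leq 2$ it is the definition.
Otherwise take distinct $x_1,x_2,x_3 \in X$ and put $X_i = X \setminus \set{x_i}$.
Each $\cH + X_i$ is winnable by induction, and each vertex of $X$ lies in at least two of the $X_i$.
By Lemma~\ref{lem:majority}, $\cH + X$ is winnable.

(b) Otherwise there are $v_1 \in W_a \setminus W_b$ and $v_2 \in W_b \setminus W_a$.
Neither lies in $W(\cH + \set{a,b})$, but some vertex $v_3$ does.
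This contradicts Lemma~\ref{lem:majority} for the sets $\set{a}$, $\set{b}$ and $\set{a,b}$.
\end{proof}

\subsection{Fixing Adam's First Choices}
\label{sec:fixing}

Assume that $\arena$ has a choice vertex, and let $C$ be the least strongly connected component that contains one.
The vertices below $C$ form the \emph{past} $V^-$, and all others form the \emph{future} $V^+$.
We call these two sets the \emph{sides}.
The past contains no choice vertex, and no edge leads from the future to the past.
In particular, Eve can force every path that ends in the past.
Hence, for every family $\cR$,
\begin{equation}
\label{eq:path}
\text{if there is a path from $v$ to a vertex of $V^- \cap W(\cR)$, then $v \in W(\cR)$.}
\end{equation}
The component $C$ contains no simple vertex, since either it is a single choice vertex or all its vertices lie on cycles.

A \emph{pair family} is a family whose members are pairwise disjoint and have exactly two vertices.
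Let $\cF$ be a pair family, and split it into
\[
\cH = \set{F \in \cF \mid F \subseteq V^+} \qquad\text{and}\qquad \cE = \cF \setminus \cH .
\]
From now on, compatibility and the sets $W_a$ refer to this $\cH$.
If $\set{q,r} \in \cE$, we call $r$ the \emph{partner} of $q$.
For a set $K$ of vertices, $\overline{K}$ is the set of partners of those vertices of $K$ that have one.

\begin{definition}[Selection]
A \emph{selection} is a set $X$ of simple vertices such that $X$ meets every member of $\cE$ and $\cH + X$ is winnable.
\end{definition}

Every selection is compatible.

\begin{lemma}[Past and future]
\label{lem:past}
Let $Z$ be a set of simple vertices, and let $p,p' \in V^-$ and $a \in V^+$ be simple.
\begin{enumerate}[label=(\alph*)]
\item $\cF + Z$ is winnable if and only if some selection contains $Z$.
\item $p \sim a$ if and only if $p \in W_a$.
\item $p \sim p'$ if and only if there is a path from one of the two vertices to the other whose last vertex lies in $W(\cH)$.
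\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X \supseteq Z$ is a selection, then every play that satisfies $\cH + X$ satisfies $\cF + Z$.
Conversely, fix a start vertex and a strategy with which Eve forces $\cF + Z$ from it.
Let $X$ be the set of simple vertices that all resulting plays visit.
Then $Z \subseteq X$, and the strategy forces $\cH + X$.
Since Adam has no choice in the past, all these plays visit the same past vertices.
A member of $\cE$ therefore either contains one of these vertices, or all the plays visit its only future vertex.
In both cases it meets $X$.

(b) If $p \in W_a$, then Eve forces $\cH + \set{p,a}$ from $p$.
Conversely, follow a strategy that forces $\cH + \set{p,a}$ until the play is at $p$.
So far the play has stayed in the past and has visited no member of $\cH + a$.
The rest of the strategy thus shows that $p \in W_a$.

(c) Given such a path, Eve forces it and then forces $\cH$.
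Conversely, follow a strategy that forces $\cH + \set{p,p'}$ until both vertices have been visited.
As in (b), the current vertex lies in $W(\cH)$.
\end{proof}

A \emph{fixing} of $\arena$ is an arena $\arena'$ obtained by deleting all but one outgoing edge of each vertex of Adam in $C$.
It has fewer choice vertices than $\arena$.
Simple vertices remain simple, and $W(\cR) \subseteq W'(\cR)$ for every family $\cR$, where $W'$ is computed in $\arena'$.
When we speak of compatibility and selections in $\arena'$, we keep the sides and the families $\cH$ and $\cE$ of $\arena$.
Thus every selection of $\arena$ is one of $\arena'$.
Lemma~\ref{lem:past} also holds in $\arena'$, because its proof only uses that the past has no choice vertex and no incoming edge.

A fixing may make incompatible vertices compatible.
The next lemma limits this effect.

\begin{lemma}[Preservation]
\label{lem:preservation}
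For every compatible set $Z \subseteq V^+$, there is a fixing in which two incompatible vertices of $\arena$ remain incompatible whenever they lie on the same side or one of them lies in $Z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pairs}(b), the sets $W_a$ with $a \in Z$ form a chain under inclusion.
Add $W(\cH)$, which contains them all, to this chain.
For each vertex $u \in C$ of Adam, take the largest set of the chain that does not contain $u$, and keep an edge to a successor outside this set.
Such an edge exists by the trap property.
If all sets of the chain contain $u$, keep any edge.
This defines $\arena'$.
Note that no edge leaves $V^+ \setminus C$ and that the two arenas agree on this set.

Let $\cR$ be $\cH$ or one of the families $\cH + a$ with $a \in Z$.
We claim that $W'(\cR) = W(\cR)$.
Let $v \notin W(\cR)$.
Then $\cR$ is nonempty, and its members are subsets of $V^+ \setminus C$.
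By the trap property and the choice of edges, a play of $\arena'$ from $v$ stays outside $W(\cR)$ up to and including its first vertex in $V^+ \setminus C$.
If there is no such vertex, the play does not satisfy $\cR$.
If there is one, no member of $\cR$ has been visited before it, and from there Adam prevents $\cR$ as he does in $\arena$.
So $v \notin W'(\cR)$, which proves the claim.

By the claim and Lemma~\ref{lem:past}(b) and~(c), compatibility is unchanged between two past vertices, and between a past vertex and a vertex of $Z$.
Finally, let $a,b \in V^+$ be simple in $\arena$, and suppose that Eve forces $\cH + \set{a,b}$ in $\arena'$.
Follow her strategy to the first vertex in $V^+ \setminus C$.
No member of this family is visited earlier, so she forces the family from that vertex, and she can do the same in $\arena$.
Hence $a \sim b$ in $\arena$.
\end{proof}

We now come to the central step.
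We require Eve to visit a vertex $z$, work out which vertices of a given selection she has to give up as a result, and find a fixing in which she still has to give them up.

\begin{lemma}[Propagation]
\label{lem:propagation}
Let $B$ be a selection and $z$ a simple vertex.
There are a set $K \subseteq B$ and a fixing $\arena'$ such that the following hold for $D = \set{z} \cup \overline{K}$.
\begin{enumerate}[label=(\alph*)]
\item If $D$ is compatible in $\arena$, then $D \cup (B \setminus K)$ is a selection of $\arena$.
\item Incompatible vertices of $\arena$ on the same side remain incompatible in $\arena'$.
\item Every selection of $\arena'$ that contains $z$ is disjoint from $K$ and contains $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $K = \emptyset$, and let $D = \set{z} \cup \overline{K}$ throughout.
Perform steps $i = 1,2,\dots$ as long as $D$ is compatible and some vertex of $B \setminus K$ is incompatible with a vertex of $D$.
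In step $i$, choose such a vertex $q_i \in B \setminus K$.
Then choose $p_i \in D$ with $p_i \not\sim q_i$, \emph{on the same side as $q_i$ if possible}.
Finally, add $q_i$ to $K$.
The process stops because $K$ grows.
The vertices $q_i$ form a compatible set, since they lie in $B$.
So do the vertices $p_i$, since they all lie in $D$ at the beginning of the last step.

\step{Proof of (a).}
If the final set $D$ is compatible, then the process stopped because every vertex of $D$ is compatible with every vertex of $B \setminus K$.
So $D \cup (B \setminus K)$ is compatible.
It meets every member of $\cE$, because $B$ does and $\overline{K} \subseteq D$.
By Lemma~\ref{lem:pairs}(a), it is a selection.

\step{Uncrossing.}
Call step $i$ \emph{crossing} if $p_i$ and $q_i$ lie on different sides.
We claim that the vertices $q_i$ of all crossing steps lie on the same side.

Suppose that $i < j$ are crossing steps with $q_i$ and $q_j$ on different sides.
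Write the two pairs $(p_i,q_i)$ and $(p_j,q_j)$ as $(p,q)$ and $(p',q')$, in the order for which $p,q' \in V^-$ and $q,p' \in V^+$.
We have $p \sim p'$, $q' \sim q$, $p \not\sim q$ and $q' \not\sim p'$.
By Lemma~\ref{lem:past}(b),
\[
p \in W_{p'} \setminus W_q \qquad\text{and}\qquad q' \in W_q \setminus W_{p'} .
\]
So $W_{p'}$ and $W_q$ are incomparable, and Lemma~\ref{lem:pairs}(b) gives $p' \not\sim q$.
Moreover, by~\eqref{eq:path}, a path from $p$ to $q'$ would put $p$ in $W_q$, and a path from $q'$ to $p$ would put $q'$ in $W_{p'}$.
Thus neither path exists, and Lemma~\ref{lem:past}(c) gives $p \not\sim q'$.

One of $(p',q)$ and $(p,q')$ is the pair $(p_i,q_j)$.
Hence $p_i$ is incompatible with $q_j$ and lies on the same side as $q_j$.
As $p_i \in D$ in step $j$, the rule for choosing $p_j$ implies that step $j$ is not crossing.
This contradiction proves the claim.

\step{Proof of (b) and (c).}
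Let $Z$ contain the future vertex of each crossing step.
By the claim, $Z$ consists only of vertices $p_i$ or only of vertices $q_i$, so it is compatible.
Let $\arena'$ be the fixing that Lemma~\ref{lem:preservation} provides for $Z$.
Then (b) holds, and $p_i$ and $q_i$ are incompatible in $\arena'$ for every $i$.

Let $X$ be a selection of $\arena'$ with $z \in X$.
If $X$ contains $D$ at the beginning of step $i$, then it contains $p_i$ and therefore not $q_i$.
As $X$ meets every member of $\cE$, it contains the partner of $q_i$, if there is one.
Induction on $i$ now gives (c).
\end{proof}

\subsection{One, Two and Four Memory States}
\label{sec:strategies}

We first treat the case in which Eve can add either of two requirements to a family, but not both.

\begin{lemma}[One state]
\label{lem:one}
Let $\cF$ be a pair family, $z$ a simple vertex and $Y$ a set of simple vertices.
Suppose that $\cF + z$ and $\cF + Y$ are winnable, and that $\cF + \set{z,y}$ is winnable for no $y \in Y$.
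Then there is a single positional strategy of Adam that blocks $\cF + \set{z,y}$ for all $y \in Y$.
\end{lemma}

\begin{proof}
We use induction on the number of choice vertices.
If there are none, Eve can force every play, so no play satisfies a family that is not winnable.

Otherwise, Lemma~\ref{lem:past}(a) gives a selection $B \supseteq Y$ and a selection $X$ with $z \in X$.
Apply Lemma~\ref{lem:propagation} to $B$ and $z$.
Part~(c) gives $D \subseteq X$, so $D$ is compatible in $\arena$.
By part~(a), $D \cup (B \setminus K)$ is a selection of $\arena$.
It contains $z$, so by Lemma~\ref{lem:past}(a) it contains no vertex of $Y$.
Hence $Y \subseteq K$.

By part~(c) again, no selection of $\arena'$ contains both $z$ and a vertex $y \in Y$.
So none of the families $\cF + \set{z,y}$ is winnable in $\arena'$, whereas $\cF + z$ and $\cF + Y$ still are.
By induction, $\arena'$ has a positional strategy as required.
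It has the same consistent plays in $\arena$ as in $\arena'$.
\end{proof}

A \emph{switching strategy} is given by two positional strategies $\sigma_1$ and $\sigma_2$ of Adam and a set $N \subseteq V$.
It follows $\sigma_1$ as long as the play has not visited $N$, and it follows $\sigma_2$ from the first vertex in $N$ on.
It thus uses one bit of memory.

\begin{lemma}[Two states]
\label{lem:two}
Let $\cF$ be a pair family and $z$ a simple vertex.
If $\cF$ is winnable and $\cF + z$ is not, then some switching strategy blocks $\cF + z$.
\end{lemma}

\begin{proof}
We again use induction on the number of choice vertices, with the same base case.
If there is a choice vertex, Lemma~\ref{lem:past}(a) gives a selection $B$.
Let $K$, $D$ and $\arena'$ be as in Lemma~\ref{lem:propagation}.
If $\cF + z$ is not winnable in $\arena'$, the induction hypothesis for $\arena'$ provides the strategy.
So assume that it is winnable in $\arena'$.

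Then some selection of $\arena'$ contains $z$, so $D$ is compatible in $\arena'$ by Lemma~\ref{lem:propagation}(c).
No selection of $\arena$ contains $z$, so $D$ is not compatible in $\arena$ by Lemma~\ref{lem:propagation}(a).
By Lemma~\ref{lem:propagation}(b), vertices of $D$ on the same side are compatible in $\arena$.
Hence there are $p \in D \cap V^-$ and $a \in D \cap V^+$ such that, in $\arena$,
\[
p \sim p, \qquad a \sim a \qquad\text{and}\qquad p \not\sim a .
\]

\step{The strategy.}
We use Lemma~\ref{lem:one} twice.
First, we apply it in $\arena$ to $\cH$, the vertex $p$ and the set $\set{a}$.
This gives a positional strategy $\sigma_1$ that blocks $\cH + \set{p,a}$.

Second, we apply it in $\arena'$ to $\cF$, the vertex $z$ and the set $K$.
Its hypotheses hold there: $\cF + z$ is winnable by assumption, $\cF + K$ is winnable because $K \subseteq B$, and no $\cF + \set{z,q}$ with $q \in K$ is winnable by Lemma~\ref{lem:propagation}(c).
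We obtain a positional strategy $\sigma_2$ with the following property:
\begin{equation}
\label{eq:second}
\text{a play consistent with $\sigma_2$ that satisfies $\cF + z$ avoids $K$, and so visits all of $D$.}
\end{equation}
Let $U$ be the set of vertices reachable from $p$ by a path consistent with $\sigma_1$, and put
\[
N = (K \cap V^-) \cup (V^+ \setminus U).
\]
Suppose that a play $\rho$ is consistent with the switching strategy given by $\sigma_1$, $\sigma_2$ and $N$, and that $\rho$ satisfies $\cF + z$.

\step{Case 1: $\rho$ does not visit $N$.}
Then $\rho$ is consistent with $\sigma_1$.
We show that it visits $a$.
This is clear if $a = z$.
Otherwise $\set{a,q} \in \cE$ for some $q \in K$.
As $a$ lies in the future, $q$ lies in the past, so $q \in N$.
Thus $\rho$ avoids $q$ and has to visit $a$.

In particular, $\rho$ has a first future vertex $v$, and $v \in U$ because $v \notin N$.
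The suffix of $\rho$ from $v$ satisfies $\cH + a$, since all members of this family lie in the future.
Precede this suffix by a path from $p$ to $v$ that is consistent with $\sigma_1$.
The resulting play is consistent with $\sigma_1$ and satisfies $\cH + \set{p,a}$, a contradiction.

\step{Case 2: $\rho$ visits $N$.}
Let $v$ be the first vertex of $\rho$ in $N$.
The set $U \cap V^+$ is disjoint from $N$, and a play that follows $\sigma_1$ cannot leave it.
A future vertex before $v$ would belong to this set, so all vertices before $v$ lie in the past.
There $\sigma_1$ and $\sigma_2$ agree, so all of $\rho$ is consistent with $\sigma_2$.

By~\eqref{eq:second}, $\rho$ avoids $K$ and visits $p$.
The first fact gives $v \in V^+ \setminus U$.
The past vertex $p$ is therefore visited before $v$, and the part of $\rho$ from $p$ to $v$ is consistent with $\sigma_1$.
So $v \in U$, a contradiction.
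\end{proof}

One more bit reduces the general case to Lemma~\ref{lem:two}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If some target set is empty, every strategy of Adam wins.
So assume that all are nonempty.

\step{Normalization.}
Add a new initial vertex of Eve with a single edge to the old one.
Redirect the loop at each sink that is a target vertex to a new sink.
Now no target vertex lies on a cycle.
Next, put a path of new vertices of Eve in front of each target vertex $v$, and route all edges into $v$ through this path.
In each target set that contains $v$, replace $v$ by a vertex of this path reserved for that set, or by two such vertices if the set is $\set{v}$.

The target sets now form a pair family $\cF$, the initial vertex $s$ is simple and has no incoming edge, and Adam still wins.
A winning strategy for the new game whose memory reads only vertices yields one for the old game with the same states.
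On reading $v$, it performs the updates for the path in front of $v$ and for $v$ itself, and its initial state is the one reached at the old initial vertex.
It therefore suffices to treat the new game.

\step{Case 1: $\cF$ is winnable.}
Only plays that start in $s$ visit $s$, and Adam wins from $s$.
So $\cF + s$ is not winnable.
By Lemma~\ref{lem:two}, a switching strategy blocks $\cF + s$.
It wins the game with two states.

\step{Case 2: $\cF$ is not winnable.}
Let $\cF_0 \subseteq \cF$ be a minimal subfamily that is not winnable.
It is nonempty.
Let $x$ be the least vertex that occurs in $\cF_0$, let $\set{x,y}$ be the member that contains it, and put $\cF_1 = \cF_0 \setminus \set{\set{x,y}}$.
By minimality, $\cF_1$ is winnable.
Neither $\cF_1 + x$ nor $\cF_1 + y$ is winnable, since a play that satisfies one of them satisfies $\cF_0$.
Lemma~\ref{lem:two} gives switching strategies $\tau_x$ and $\tau_y$, with sets $N_x$ and $N_y$, that block $\cF_1 + x$ and $\cF_1 + y$, respectively.

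Adam's moves are irrelevant until the play first reaches a vertex $v \geq x$.
From there he plays $\tau_x$ if $v = x$ and $\tau_y$ if $v > x$, as if the play had started in $v$.
Suppose that a resulting play satisfies $\cF_0$.
By the choice of $x$, the vertex $v$ exists and the suffix from $v$ satisfies $\cF_0$.
If $v = x$, this suffix satisfies $\cF_1 + x$.
If $v > x$, it cannot visit $x$, so it satisfies $\cF_1 + y$.
Both are impossible, so the strategy is winning.

Two bits implement this strategy.
The first is set on reading $x$.
The second is set on reading a vertex $w \geq x$ that lies in $N_x$ (if the first bit is set after reading $w$) or in $N_y$ (if it is not).
The initial state is obtained by reading $s$ with both bits unset.
The first bit selects the switching strategy, and the second selects one of its two positional strategies.
\end{proof}

\section{Five or More Target Sets}
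\label{sec:exact}

Together, the two bounds determine the worst case for every number of target sets from five on.

\begin{theorem}
\label{thm:exact}
Let $k \geq 5$.
Among the acyclic games $\game$ with $k$ target sets of size at most two that Adam wins, the maximum of $\memof(\game)$ is exactly four.
The same holds for target-acyclic games.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound.
For the lower bound, we pad $\game_4$ as in~\cite[Section~5]{Neider}.
Let the game start with a path of $2(k-5)$ new vertices of Eve that leads to $s$, and group these vertices into $k-5$ target sets of size two.
Every play visits the new sets.
So the proof of Theorem~\ref{thm:lower} applies, with this path put in front of each $\pi_{ij}$.
\end{proof}

\begin{remark}
Both assumptions of Theorem~\ref{thm:upper} are needed.
With cycles through target vertices, there are games with target sets of size two that require five and six states~\cite[Theorems~4.2 and~4.4]{Neider}.

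On acyclic arenas, a single target set of size three already breaks the bound.
Extend $\game_4$ by a third initial choice between two new colors, and by a third copy of the block between $x$ and $y$ for these colors.
Give color $5$ to the predecessor of Adam's vertex in each of the three blocks.
Adam still wins by repeating Eve's choices.
Suppose that two of the eight initial paths lead to the same memory state, and that they first differ in choice $\ell$.
Eve collects the missing colors of the earlier blocks directly and enters Adam's vertex in block $\ell$.
He makes the same move after both paths, so after one of them he visits the missing color of this block.
Eve then collects the remaining colors directly and wins.
Hence Adam needs eight states.
\end{remark}

\section{Conclusion}

For target sets of size at most two, Adam's memory on acyclic arenas does not grow with the number $k$ of target sets.
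Four states always suffice, and for every $k \geq 5$ some game requires four.
The same is true of all target-acyclic games.
In each of these games that Adam wins, he can do so with four positional strategies and two bits that select among them, where each bit changes at most once.

Our results do not decide whether two states suffice on acyclic arenas for $k = 3$ and $k = 4$.
They also give no new bounds for games in which cycles pass through target vertices.

\paragraph{AI statement.}
This paper was produced by an AI system (Claude, Anthropic).
Its proofs have not been checked with a proof assistant.

\end{document}
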